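# On the Undecidability of Learning a Constant with Bias-Free Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one fixed learning task with a single example: answer a unit pulse with an output that is eventually equal to 1. An instance is only the wiring diagram of a recurrent network without biases, and every weight is a freely trainable real number. For networks of sum and product units, no algorithm can distinguish the diagrams that learn this task exactly from those whose output has no finite non-zero limit point under any weights. Exact loading stays undecidable with a single two-input product unit, and is decidable when no product unit lies on a cycle. For networks of ReLU units, exact loading is $\Sigma^0_2$-complete, hence strictly harder than Hilbert's tenth problem. Wiklicky's proof that loading is undecidable uses threshold units and stores the instance in preset weights. Our results show that neither is needed.

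## 1 THE NETWORK MODEL

We use the synchronous model of [Wiklicky, 1994a] without its threshold units. An *architecture* is a finite directed graph with one input unit and one output unit. The input unit is the only unit without incoming connections. A *configuration* assigns a real weight $w_{ik}$ to each connection $i\to k$. As in [Judd, 1990], the learner chooses the whole configuration. No weight is preset, shared, bounded or required to be non-zero.

The input unit emits the pulse $\delta$, where $\delta(0)=1$ and $\delta(t)=0$ otherwise. Every other unit starts with activation $a_k(0)=0$. Its next activation $a_k(t+1)$ is

$$\sum_i w_{ik}a_i(t),\qquad \prod_i w_{ik}a_i(t),\qquad\text{or}\qquad \Big[\sum_i w_{ik}a_i(t)\Big]_+$$

for a $\Sigma$-unit, a $\Pi$-unit or a ReLU unit, respectively. Here $i$ ranges over the predecessors of $k$, and $[x]_+=\max(x,0)$. There are no biases. A *$\Sigma\Pi$-architecture* uses the first two types of unit, and a *ReLU architecture* uses only the third. The output is written $y(t)$.

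A real sequence $y$ is *steady* if, for some $\varepsilon>0$, we have $\varepsilon\le|y(t)|\le1/\varepsilon$ for all large $t$. It is *degenerate* if, for every $\varepsilon>0$, this holds for only finitely many $t$. The only possible limit points of a degenerate sequence are $0$ and $\pm\infty$.

## 2 THE MAIN RESULTS

Wiklicky's reduction from Hilbert's tenth problem trains one weight for each unknown. The remaining weights, which include the coefficients of the polynomial, are preset. His task is to answer a pulse with an output that is eventually 0. Presetting is essential there, since the zero configuration performs that task. We free all weights and change the target from 0 to 1.

**Decision 1 (Loading a Constant)**

*INSTANCE: An architecture $N$.*

*QUESTION: Is $N$ loadable, that is, does some configuration give $y(t)=1$ for all large $t$?*

An instance contains no numerical data. Nevertheless the problem is undecidable, with a wide gap between the two answers.

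**Theorem 1** *From an integer polynomial $D$ one can compute a $\Sigma\Pi$-architecture with the following properties. If $D$ has a zero in positive integers, the architecture is loadable with rational weights. Otherwise its output is degenerate for every real configuration.*

So every success criterion between "eventually 1" and "not degenerate" gives an undecidable problem. Convergence to 1 is one such criterion. For another, define the *error* of a configuration as $\liminf_{T}\frac1T\sum_{t<T}(y(t)-1)^2$. The zero configuration has error 1, and no learning algorithm that always halts can guarantee less.

**Corollary 2** *No algorithm halts on every $\Sigma\Pi$-architecture with a rational configuration whose error is below 1 whenever the architecture is loadable with rational weights.*

For a smaller gap, one nonlinear unit suffices.

**Theorem 3** *From $D$ one can compute a $\Sigma\Pi$-architecture with exactly one $\Pi$-unit, which has two incoming connections, such that the following holds. If $D$ has a zero in positive integers, the architecture is loadable with rational weights. Otherwise no configuration has a steady output.*

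For ReLU units the instance is just a directed graph with two marked vertices.

**Theorem 4** *Decision 1 for ReLU architectures is $\Sigma^0_2$-complete.*

The last statement limits further improvement of Theorems 1 and 3.

**Proposition 5** *For $\Sigma\Pi$-architectures the following hold.*

*(a) Decision 1 is recursively enumerable, and hence many-one equivalent to Hilbert's tenth problem.*

*(b) Decision 1 is decidable when no $\Pi$-unit lies on a cycle.*

*(c) It is decidable whether some configuration gives $y(t)\ne0$ infinitely often. Thus "degenerate" in Theorem 1 cannot be replaced by "eventually zero".*

## 3 THE PROOFS

The difficulty is that the learner may change or erase any part of a construction. What the learner cannot change is the time a signal needs to traverse a path. We use timing to send two values through the same weights into an unstable feedback loop, which survives only if the values have equal modulus. Tests of this kind then force a clock, integers, and arithmetic.

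### 3.1 THE DIOPHANTINE PROBLEM

The set of integer polynomials with a zero in positive integers is many-one complete among the recursively enumerable sets [Matiyasevich, 1970; Davis, 1973].

We replace $D$ by a system $\mathcal S$ over the positive integers that is solvable exactly when $D=0$ is, and whose equations have the forms

$$x_k=x_ix_j\qquad\text{and}\qquad x_j=x_i+1 .$$

To obtain it, write $D=0$ as an equality of two non-zero polynomials with positive coefficients, and introduce an unknown for each subterm. Express $x=1$ by $x=x\cdot x$. Following [Robinson, 1949], express $x+y=z$ by $(xz+1)(yz+1)=z^2(xy+1)+1$.

### 3.2 THE ARCHITECTURE

A *scheme* consists of $\delta$ and finitely many further signals, all zero for $t<0$. Each further signal is defined as a *sum* or a *product*,

$$s(t)=\sum_k \ast\, s^{(k)}(t-d_k)\qquad\text{or}\qquad s(t)=\ast\prod_k s^{(k)}(t-d_k),$$

with integer delays $d_k\ge0$. Every occurrence of $\ast$ stands for a separate, free real *coefficient*. The dependencies with delay 0 must form no cycle. We can therefore list the signals as $s_0=\delta,s_1,\dots,s_\ell$ so that delay 0 always refers to an earlier signal. In a *ReLU scheme* all signals are sums enclosed in $[\cdot]_+$. Some signals are declared to be *outputs*.

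**Lemma 6** *From a scheme one can compute an architecture and a list $z_0,\dots,z_{K-1}$ of the scheme's outputs, in which each appears at least once, with the following property. The possible behaviours of the architecture are exactly*

$$y(Kt+K+j)=c_jz_j(t)\qquad(t\ge0,\ 0\le j<K),$$

*where the coefficients of the scheme and the numbers $c_j$ are arbitrary, with $c_j\geq0$ in the ReLU case. Rational choices are realized by rational weights.*

*Proof.* Put $K=2\ell+2$ and create a unit $k$ of the appropriate type for each $s_k$. An occurrence of $s_i(t-d)$ in the definition of $s_k$ becomes a path of length $Kd+2(k-i)\ge2$ from unit $i$ to unit $k$. Its inner vertices are new one-input $\Sigma$-units, or ReLU units in the ReLU case.

Such a path delays its signal and multiplies it by an arbitrary real number. This also holds for ReLU units, because the signal is non-negative and the last weight can have either sign. By induction, unit $k$ carries $s_k(t)$ at time $Kt+2k$, and 0 at all other times.

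Finally add an output unit, of type $\Sigma$ or ReLU. For each $j$, join the unit $k$ of $z_j$ to it by a path of length $K+j-2k$. ∎

### 3.3 THE TESTS

For a signal $s$ and $0\le k\le3$, write $\rho_s(k)=|s(k+1)/s(k)|$. A *ratio equation* has the form

$$\prod_{(s,k)\in A}\rho_s(k)=\prod_{(s,k)\in B}\rho_s(k),$$

where $A$ and $B$ are finite lists, possibly empty. It *holds* if all values $s(k)$ and $s(k+1)$ involved are non-zero and the two sides agree. In particular, an equation with $A=B$ asserts that certain values are non-zero.

For each ratio equation we add a *mask* $e$ and two *probes*:

$$e(t)=\ast\,\delta(t-3)+\ast\,\delta(t-4),\qquad p_A(t)=\ast\, e(t)\prod_{(s,k)\in A}s(t-3+k),$$

and $p_B$ likewise, with the same mask. A probe vanishes outside $\{3,4\}$. Call it *balanced* if $|p(3)|=|p(4)|\ne0$.

If both probes are balanced, the equation holds, with both sides equal to $|e(3)/e(4)|$. Conversely, if the equation holds, we balance both probes by giving them coefficient 1, letting $e(3)$ be the common value of the two sides, and letting $e(4)=1$.

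Number all probes $p_1,\dots,p_J$. Attach to $p_j$ the *amplifier*

$$q_j(t)=\ast\, r_j(t-1)\,r_j(t-2)^{2j(2j+1)},\qquad r_j(t)=\ast\, p_j(t)+\ast\, q_j(t),$$

and put $R(t)=\prod_j r_j(t)$.

**Lemma 7** *If $r_j$ is steady, then $p_j$ is balanced. If $p_j$ is balanced, the coefficients of its amplifier can be chosen so that $r_j(t)=1$ for $t\ge4$. For every choice of all coefficients, one of the following holds.*

1. *$R$ is eventually zero.*
2. *For some $c>0$ and all large $t$, we have $R(t)\neq0$ and $\big|\log|R(t)|\big|\ge c\,2^t$.*
3. *$|R|$ is eventually a positive constant, and all ratio equations hold.*

*Proof.* We have $r_j(t)=0$ for $t\le2$ and $q_j(t)=0$ for $t\le4$. So for some reals $\alpha,\beta$,

$$r_j(3)=\alpha p_j(3),\qquad r_j(4)=\alpha p_j(4),\qquad r_j(t)=\beta\, r_j(t-1)\,r_j(t-2)^{2j(2j+1)}\quad(t\ge5).$$

If one of $\beta,r_j(3),r_j(4)$ is zero, then $r_j(t)=0$ for $t\ge5$. Otherwise $\log|r_j|$ satisfies an affine recurrence with characteristic polynomial

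$$X^2-X-2j(2j+1)=(X-2j-1)(X+2j).$$

Hence

$$\log|r_j(t)|=C_j+A_j(2j+1)^t+B_j(-2j)^t\qquad(t\ge3).$$

Steadiness forces $A_j=B_j=0$. This gives $|r_j(3)|=|r_j(4)|\neq0$, so $p_j$ is balanced.

For the second claim take $\alpha=1/p_j(4)$ and the other coefficients 1. Then $r_j(3)=\pm1$, $r_j(4)=1$, and the exponent is even.

For the last claim, suppose case 1 fails and add the formulas for $\log|r_j|$. The bases have the distinct moduli $2,3,\dots,2J+1$. If some $A_j$ or $B_j$ is non-zero, one term dominates and we are in case 2. Otherwise we are in case 3. ∎

### 3.4 THE SUB-MODULES

The first module is a clock, shared by all unknowns:

$$u(t)=\ast\,\delta(t)+\ast\, u(t-1),\qquad v(t)=\ast\,\delta(t)+\ast\, u(t-2),$$

$$\bar v(t)=\ast\, v(t)+\ast\,\delta(t-1),\qquad n(t)=\ast\, v(t)+\ast\, n(t-1).$$

We impose the ratio equations

$$\rho_u(0)=1,\qquad \rho_{\bar v}(0)\rho_{\bar v}(1)=1,\qquad \rho_n(0)=1,\qquad \rho_n(1)=\rho_n(2)\rho_n(3).\tag{1}$$

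They hold when all coefficients are 1, for then $u=\bar v=(1,1,1,\dots)$ and $n=(1,1,2,3,4,\dots)$.

**Lemma 8** *If (1) holds, then $u(0)n(0)\ne0$ and there is $\lambda=\pm1$ such that $u(t)=u(0)\lambda^t$ and $n(t)=n(0)\lambda^t\,t$ for $t\ge1$.*

*Proof.* The first equation gives the claim about $u$. Note that $v(1)=0$. The second equation gives $|v(0)|=|v(2)|\ne0$, so $v(t)=\sigma v(0)\lambda^t$ for $t\ge2$, with $\sigma=\pm1$. The third shows that $n(0)\neq0$ and that the feedback coefficient of $n$ is $\kappa\lambda$ with $\kappa=\pm1$.

Thus $\nu(t)=n(t)/(n(0)\lambda^t)$ satisfies $\nu(1)=\kappa$ and $\nu(t)=\sigma+\kappa\nu(t-1)$ for $t\ge2$. The fourth equation requires $\nu(2)=\sigma+1\ne0$, so $\sigma=1$. It also requires $\nu(2)^2=|\nu(1)\nu(4)|$. For $\kappa=-1$ the values $\nu(1),\dots,\nu(4)$ are $-1,2,-1,2$, which violate this. Hence $\kappa=1$ and $\nu(t)=t$. ∎

Each unknown $x_i$ of $\mathcal S$ receives the module

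$$h_i(t)=\ast\, n(t)+\ast\, u(t-1),\qquad m_i(t)=\ast\, g_i(t-1)h_i(t-1),$$

$$g_i(t)=\ast\,\delta(t)+\ast\, m_i(t),\qquad f_i(t)=\ast\, u(t-1)+\ast\, g_i(t).$$

Abbreviate $X_i=\rho_{h_i}(0)\rho_{h_i}(1)$ and $X_i^+=\rho_{h_i}(0)$. We impose the non-vanishing conditions

$$X_i=X_i,\qquad \rho_{g_i}(0)=\rho_{g_i}(0),\tag{2}$$

$$\rho_{f_i}(0)=\rho_{f_i}(0).\tag{3}$$

**Lemma 9** *If (1) and (2) hold, there is a real $\xi_i$ with $X_i=|\xi_i|$ and $X_i^+=|\xi_i+1|$, and with the following property. If $\xi_i$ is a positive integer, $g_i$ is eventually zero. Otherwise $|g_i|\to\infty$. If (3) also holds, then $|f_i|$ is eventually constant in the first case and tends to infinity in the second.*

*Proof.* By (2), $h_i(0)$, $h_i(1)$ and $h_i(2)$ are non-zero. By Lemma 8,

$$h_i(t)=h_i(0)\,\lambda^t\,(t-2-\xi_i)\qquad(t\ge1)$$

for some real $\xi_i\notin\{0,-1\}$. This gives the values of $X_i$ and $X_i^+$. It also shows that $|h_i|\to\infty$, and that $h_i$ has a zero at some $t\geq0$ exactly when $\xi_i$ is a positive integer.

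Now $g_i(t+1)=\beta g_i(t)h_i(t)$ for $t\geq 0$, where $g_i(0)\ne0$ and $\beta\ne0$ by (2). This proves the claim about $g_i$. Finally, $f_i(0)\ne0$ forces the coefficient of $g_i$ in $f_i$ to be non-zero. ∎

When a test fails, the modules are not controlled by these lemmas. We must rule out that they then cancel the growth or decay of the amplifiers.

**Lemma 10** *For every choice of coefficients there is $C$ such that, for all large $t$, either $f_i(t)=0$ or $\big|\log|f_i(t)|\big|\le Ct^2$.*

*Proof.* Call a sequence *tame* if, for large $t$, it is a finite sum of terms $P(t)b^t$ with real polynomials $P$ and real $b\ne0$. Tame sequences are closed under sums, products, shifts, and first-order linear recurrences with constant real coefficients. So $h_i$ is tame. On each parity class of $t$, a tame sequence is either eventually zero, or eventually has constant sign and modulus between $e^{-Ct}$ and $e^{Ct}$.

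Let $\lambda$ be the feedback coefficient of $u$, or $\lambda=1$ if that coefficient is zero. For large $t$ we can write $f_i(t)=\lambda^t(a+G(t))$, where $a$ is constant and $G(t)$ is a constant multiple of $g_i(t)/\lambda^t$. Then $G(t+2)=Q(t)G(t)$ with $Q$ tame.

Fix a parity class. If $|G|$ is eventually constant on it, then $a+G$ takes finitely many values there and we are done. Otherwise $G$ has no zero on the class, and neither $Q$ nor $Q^2-1$ is eventually zero there. It follows that $\log|G(t)|=O(t^2)$, that $|G|$ is eventually strictly monotone on the class, and that

$$\big||G(t+2)|-|G(t)|\big|=|G(t)|\,\frac{|Q(t)^2-1|}{|Q(t)|+1}\ge e^{-O(t^2)}.$$

A strictly monotone sequence eventually stays on one side of $|a|$. If it moves away from $|a|$, its distance from $|a|$ is bounded below. If it moves towards $|a|$, that distance is at least the length of the next step. In both cases

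$$|a+G(t)|\ge\big||G(t)|-|a|\big|\ge e^{-O(t^2)}.$$

The upper bound follows from the bound on $|G|$. ∎

### 3.5 THE EQUIVALENCE

*Proof of Theorem 1.* Take the clock and the modules, with equations (1)–(3). For each equation $x_k=x_ix_j$ or $x_j=x_i+1$ of $\mathcal S$, add the ratio equation

$$X_k=X_iX_j\qquad\text{or}\qquad X_j=X_i^+,\tag{4}$$

respectively. Attach masks, probes and amplifiers to (1)–(4). Declare the single output

$$z(t)=\ast\prod_j r_j(t)\prod_i f_i(t),$$

and apply Lemma 6.

Suppose $(x_i)$ solves $\mathcal S$. Put $h_i(t)=n(t)-(x_i+2)u(t-1)$, and set all other coefficients of the clock and the modules to 1. Then

- $h_i$ begins $1,\,-x_i-1,\,-x_i$;
- $g_i$ begins $1,1$;
- $f_i$ begins $1,2$.

So (1)–(4) hold. Balance the probes and tune the amplifiers as in Section 3.3, which needs only rational numbers. All $r_j$ are eventually 1. So are all $f_i$, since $h_i(x_i+2)=0$. With the remaining coefficients and all $c_j$ equal to 1, the architecture is loaded.

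Conversely, suppose some configuration has an output that is not degenerate. Since $y$ interleaves finitely many multiples of $z$, the sequence $z$ is not degenerate either. This excludes case 1 of Lemma 7. It also excludes case 2, where Lemma 10 would give $z(t)=0$ or $\big|\log|z(t)|\big|\ge c2^t-O(t^2)$ for all large $t$.

So (1)–(4) hold and $|R|$ is eventually constant. By Lemma 9, each $|f_i|$ is eventually constant or tends to infinity. If one of them tended to infinity, $z$ would be eventually zero or $|z|$ would tend to infinity. Hence all $\xi_i$ are positive integers, and by (4) they solve $\mathcal S$. ∎

*Proof of Corollary 2.* A degenerate output has error at least 1. Run the supposed algorithm on the architecture just built, and compute the rationals $|h_i(2)/h_i(0)|$ from its answer. If $\mathcal S$ is solvable, the proof above shows that these numbers are defined and form a solution. Checking whether they do decides the solvability of $\mathcal S$. ∎

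### 3.6 THE SINGLE MULTIPLIER

We prove Theorem 3 by letting one $\Pi$-unit compute all products at different times. A linear path cannot select one of these products, so it will also transport unwanted values. We arrange that every unwanted value is multiplied by zero.

**The scheme.** Start from the scheme of Section 3.5, without $z$, the $f_i$ and the tests for (3). Regard a product with one factor as a sum. Split every longer product into a chain of products with a left and a right factor, starting the chain of a probe with its mask.

Call a signal *pure* if it neither is nor depends on a product. The clock signals, the $h_i$ and the masks are pure. The only impure sums are the $r_j$ and $g_i$.

Replace each impure factor $s(t-d)$ of these products by $s^\circ(t-d)$, where the *copy* $s^\circ(t)=\ast\, s(t)u(t)$ is a new product used only in this place. Its left factor is $s$. Say that a product *feeds* a side of another product if it is the factor on that side or a term of that factor. The old products feed only left sides of copies, and each copy feeds one side of one old product. Therefore:

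> (F) No product feeds itself, and no product feeds both a left side and a right side.

Sort the products into three groups.

- The *transient* products are those in the chains of probes, and their copies. They vanish for $t\ge5$ under all coefficients.
- The *terminating* products are the $m_i$ and the copies of the $g_i$.
- The *persistent* products are the rest, which belong to amplifiers.

For each terminating product $P$, add a persistent product $U_P(t)=\ast\, u(t)u(t)$. Add one more, $U_0$, of the same form. Give the $M$ persistent products distinct *colours* in $\mathbb Z/M$. A terminating product $P$ gets the colour of $U_P$, and transient products get any colour.

**The network.** List the signals as in Section 3.2. Choose integer offsets with $o(s_0)=0$ and $o(s_k)\ge3o(s_{k-1})+3$, such that the offset of each product is congruent to its colour modulo $M$. Let $K>3o(s_\ell)$ be a multiple of $M$. Two sums of three offsets are then congruent modulo $K$ only if they have the same summands, counted with multiplicity. Indeed, congruence means equality here, and after cancelling common summands the largest remaining offset exceeds the whole other side. The same holds for sums of two offsets.

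Each sum is hosted by its own $\Sigma$-unit, and $\delta$ by the input unit. All products are hosted by one $\Pi$-unit, whose two predecessors are $\Sigma$-units $S_L$ and $S_R$. The paths are as follows.

- A term $s'(t-d)$ of a sum $s$ becomes a path of length $Kd+o(s)-o(s')$ between their hosts.
- A left factor $s'(t-d)$ of a product $P$ becomes a path of length $Kd+o(P)-o(s')-1$ from the host of $s'$ to $S_L$. Right factors go to $S_R$ in the same way.
- The output is a $\Sigma$-unit that receives paths of lengths $M,2M,\dots,K$ from the $\Pi$-unit. Call their total weights $c_1,\dots,c_{K/M}$.

The coefficient of a product is the product of the weights on its two paths and on the two connections into the $\Pi$-unit. Every rational choice of coefficients arises from rational weights.

We claim that the $\Pi$-unit carries the sequence $\pi$ defined by $\pi(Kt+o(P))=P(t)$ for all products $P$, and $\pi=0$ elsewhere. Trajectories are unique. So it suffices to drive the $\Sigma$-units with $\delta$ and $\pi$, and to check that the $\Pi$-unit reproduces $\pi$.

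By linearity, we can follow the values of each product $P_1$ separately along each path that leaves the $\Pi$-unit. Apart from the output paths, each such path was built for a particular product $P_2$. The contributions with $P_1=P_2$, together with those of $\delta$, obey the scheme. They deliver the factors of $P(t)$ to $S_L$ and $S_R$ at time $Kt+o(P)-1$.

Any other contribution reaches $S_L$ or $S_R$ at a time $\tau-1$ with

$$\tau\equiv o(P)+o(P_1)-o(P_2)\pmod K,$$

where $P_1\ne P_2$ and $P_2$ feeds the corresponding side of $P$. Such a $\tau$ is not congruent to the offset of a product, since that would force $P_2\in\{P,P_1\}$, contrary to (F). Nor can the same $\tau$ arise on the other side from a triple $P',P_1',P_2'$. That would give the equality of multisets $\{P,P_1,P_2'\}=\{P',P_1',P_2\}$, so $P_2\in\{P,P_1,P_2'\}$, again contrary to (F). Every unwanted contribution therefore meets a zero on the other side, and the claim follows.

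Consequently

$$y(\tau)=\sum_{l=1}^{K/M} c_l\,\pi(\tau-lM).$$

This sum contains exactly one value of each product whose colour is $\tau \bmod M$.

**The equivalence.** If $\mathcal S$ is solvable, use the coefficients of Section 3.5, and set all new coefficients and all $c_l$ to 1. Then $u(t)=1$ for $t\geq0$, so the copies are exact. Persistent products are eventually 1 and all other products are eventually 0. Thus $y$ is eventually 1.

Conversely, suppose $y$ is steady. The product $U_0$ shares its colour only with transient products, so $c_lU_0$ is steady for every $l$. Hence all $c_l$ are non-zero, and the geometric sequence $u$ has constant non-zero modulus. In the same way every $q_j$ is steady. The colour of $m_i$ shows that $m_i$ is bounded, because $U_{m_i}$ is bounded.

Since $|u|$ is constant, copying changes the modulus of a signal only by a constant factor. Moreover, the two terms of an impure sum are never non-zero at the same time. So the moduli of the old signals are those of the scheme without copies, for some choice of its coefficients. Lemmas 7 and 9 therefore apply to them.

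As $q_j$ is steady, $r_j$ is not eventually zero. It is then a non-zero multiple of $q_j$ for $t\ge5$, hence steady. By Lemma 7, equations (1), (2) and (4) hold. Each $g_i$ is bounded because $m_i$ is. By Lemma 9 and (4), the $\xi_i$ are positive integers that solve $\mathcal S$. ∎

### 3.7 THE RELU NETWORKS

We now prove Theorem 4. For integers $B,T,T'$, consider the configurations with weights in $[-B,B]$ and with $y(t)=1$ for $T\le t\le T'$. They form a compact semialgebraic set, whose emptiness is decidable [Tarski, 1951]. By compactness, an architecture is loadable exactly when there are $B,T$ for which this set is non-empty for all $T'$. So the problem lies in $\Sigma^0_2$.

**The reference system.** It is $\Sigma^0_2$-complete to decide whether a recursively enumerable set is finite [Soare, 1987], and counter machines simulate Turing machines [Minsky, 1967]. So it is $\Sigma^0_2$-hard to decide whether a non-halting counter machine, started with empty counters, visits a marked state only finitely often. Each state either increments a counter, or tests a counter and decrements it if it is positive.

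Such a machine has the usual ReLU simulation with preset coefficients $\pm1$. Let $x_q$ indicate the state $q$, and let $x_c$ hold the counter $c$. If $q$ tests $c$, the two outcomes are indicated by $b_q=[x_q-x_c]_+$ and $b'_q=[x_q-b_q]_+$. The indicator of a state is the sum of those $x_q(t-1)$, $b_q(t-1)$ and $b'_q(t-1)$ that lead to it, plus $\delta(t)$ for the initial state. The counters obey

$$x_c(t)=\Big[x_c(t-1)+\sum_{q\text{ increments }c}x_q(t-1)-\sum_{q\text{ tests }c}b'_q(t-1)\Big]_+ .$$

Let $\mathrm{out}$ be the sum of the indicators of the unmarked states. It is eventually 1 exactly when the marked state is visited finitely often.

Pass every term other than $\delta$ through two new relay signals. We obtain a set $V$ of signals, joined by arcs $\alpha=(v\to w)$ with signs $\pm1$ and delays $d_\alpha$. There are no loops, and no two arcs join the same pair of signals, in either direction. Every signal lies on an arc.

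**The scheme.** We force the coefficients on the arcs by running experiments in different residue classes of time, called *phases*. Their number is $H$. Phase 0 runs the machine and phase 1 is idle. Each arc $\alpha=(v\to w)$ has a phase $\alpha$, in which $v$ and $w$ are called *active*. A negative arc has two further phases $\alpha'$ and $\alpha''$, in which only $w$ is active. We say that these phases *belong* to $w$.

Let $F_w$ be the set of phases that belong to signals other than $w$. Let $Z_w$ be the set of non-zero phases in which $w$ is not active, so that $1\in Z_w$.

Introduce $\chi(t)=[\ast\,\delta(t)+\ast\,\chi(t-H)]_+$. For a set $S$ of phases, let $C_S$ abbreviate $\sum_{j\in S}\ast\,\chi(t-j)$, with new coefficients at each use. For each set $S$ needed below, introduce the signal $I_S=[C_S]_+$. For $w\in V$ put

$$Y_w(t)=\Big[\sum_{\alpha=(v\to w)}\ast\, Y_v(t-Hd_\alpha)+\ast\,\delta(t)+\sum_{\alpha\text{ negative, into }w}\big(\ast\, I_{\{\alpha,\alpha'\}}(t)+\ast\, I_{\{\alpha,\alpha''\}}(t)\big)+C_{F_w}\Big]_+,$$

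where the term with $\delta$ is present only for the initial state. Define a second family $Y'_w$ by the same equations in the $Y'_v$, omitting the terms with $I$ and $C$. The outputs are

$$[C_{\text{all}}]_+,\qquad [\ast I_S+C_{\text{all}\setminus S}]_+,\qquad T_w=[\ast Y_w+\ast Y'_w+\ast\chi+\ast I_{Z_w}]_+,\qquad [\ast Y_{\mathrm{out}}+C_{\text{all}\setminus\{0\}}]_+ .$$

By Lemma 6 it remains to show that all outputs can be made eventually constant and positive exactly when $\mathrm{out}$ is eventually 1.

**The equivalence.** Suppose $\mathrm{out}$ is eventually 1. Use the signs of the arcs as their coefficients in both families. Give $Y'_w$ the coefficient $-1$ in $T_w$. In $C_{F_w}$, use $-3$ for the phases in which $w$ is not active. Set all other coefficients to 1.

Consider the phase of an arc $v\to w$. By induction along the order of evaluation, $Y_v=1$, $Y_w\le2$, and all other signals of the family $Y$ vanish. Moreover $Y_w=1$ once the delayed value of $Y_v$ arrives. In the phases $\alpha'$ and $\alpha''$ we have $Y_w=1$, and the rest of the family vanishes. In phase 0 both families equal the reference system. Hence all outputs are eventually 1.

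Conversely, suppose all outputs are eventually constant and positive. The first output forces $\chi$ to be a positive multiple of the indicator of phase 0. Those of the second kind force each $I_S$ to be a positive multiple of the indicator of $S$. For all coefficients, $Y_w$ vanishes in phase 1 and $Y'_w$ vanishes outside phase 0.

Let $\kappa>0$ be the final value of $T_w$, and let $a$ be its coefficient of $Y_w$. Phase 1 shows that the term with $I_{Z_w}$ equals $\kappa$ on $Z_w$. In the phases where $w$ is active, of which there is at least one, we eventually have $aY_w=\kappa$. Thus $a>0$. On $Z_w$ we eventually have $aY_w+\kappa=\kappa$, so $Y_w=0$.

Since $[\cdot]_+$ commutes with positive scaling, we may rescale the signals, adjusting the coefficients accordingly. We can thus assume that each $I_S$ is an indicator and that each $Y_w$ is eventually 1 in its active phases.

Let $\omega$ be the coefficient of an arc $\alpha$ in the family $Y$. If $\alpha$ is positive, phase $\alpha$ gives $[\omega]_+=1$, so $\omega=1$. If $\alpha$ is negative, phases $\alpha'$ and $\alpha''$ show that its two $I$-terms have coefficient 1. Phase $\alpha$ then gives $[\omega+2]_+=1$, so $\omega=-1$.

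In phase 0 the family $Y$ therefore obeys the reference equations with a scaled pulse. Thus $Y_{\mathrm{out}}(Ht)=\gamma\cdot\mathrm{out}(t)$ for some $\gamma\ge0$. The last output now forces the $\{0,1\}$-valued signal $\mathrm{out}$ to be eventually 1. ∎

### 3.8 THE UPPER BOUNDS

*Proof of Proposition 5.* (a) We use a standard ascending-chain argument; compare [Benedikt et al., 2017]. Let $\Phi$ be the polynomial map that fixes the weights, sets the input activation to 0, and updates the other activations. Let $\varphi_0$ be the output coordinate minus 1, and put $\varphi_k=\varphi_0\circ\Phi^k$.

By Hilbert's basis theorem, $\varphi_{m+1}$ lies in the ideal $(\varphi_0,\dots,\varphi_m)$ for some $m$. Such an $m$ can be found by ideal membership tests. Composing with $\Phi$ shows that all $\varphi_k$ lie in this ideal. So if $y(t)=1$ for $T\le t\le T+m$, then $y(t)=1$ for all $t\ge T$. For each $T$, the existence of such weights is decidable [Tarski, 1951], and we search through all $T$. Theorem 1 gives the reduction in the other direction.

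(b) Process the strongly connected components in order. Each is either a linear system driven by earlier signals, or a single product of earlier signals. So $y-1$ satisfies, from $t=0$ on, a monic linear recurrence with constant coefficients, whose order $L$ can be computed from the graph alone. Such a sequence is eventually zero exactly when it vanishes for $L\le t<2L$. Tarski's procedure applies again.

(c) Set all weights to 1. No cancellation occurs, so a unit is non-zero at time $t$ whenever it is non-zero at that time under some configuration. The set of non-zero units evolves by a computable map on a finite set, so its eventual behaviour can be computed. ∎

## 4 CONCLUSIONS

Training on a finite data set is NP-complete for threshold networks [Judd, 1990; Blum and Rivest, 1992]. It is $\exists\mathbb R$-complete for linear and ReLU networks [Abrahamsen et al., 2021; Bertschinger et al., 2023], and undecidable with sine activations [Hankala et al., 2023]. In these problems the data are part of the instance. Wiklicky's results use preset weights [Wiklicky, 1994a] or integer weights [Wiklicky, 1994b]. Other undecidability results concern systems whose coefficients are given, such as recurrent networks [Siegelmann and Sontag, 1995] and polynomial maps [Moosbrugger, 2026]. Realizability on a prescribed wiring diagram has been studied for linear systems [Du and Li, 2026]. We know of no earlier undecidability result for loading with unconstrained real weights and one fixed task.

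Several ingredients have precedents. Using one recurrent module per Diophantine unknown is Wiklicky's plan. Forcing a real number to be an integer, by requiring a polynomial in time to vanish, appears in [Karimov et al., 2024]. Removing preset weights by additional experiments appears in [Abrahamsen et al., 2021], where the experiments are added to the data. Moosbrugger also analyses iterated products through their logarithms. Sets with distinct sums were used in [Babcock, 1953] to keep unwanted products off radio channels. Our contribution is to enforce all constraints through the wiring alone, and to obtain the gap and the single multiplier under that restriction.

The constructions use specially designed graphs with long delays, exact real arithmetic, and the absence of biases. A bias at the output would make our task trivial, and we do not know whether another fixed task can replace it in that setting. We also leave open whether the full gap of Theorem 1 can be reached with one $\Pi$-unit.

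Wiklicky closed by suggesting that the hardness of loading reflects the problem to be learned, and is not intrinsic to neural networks. In the present setting the problem to be learned is a constant, and all of the hardness lies in the architecture.
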